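\documentclass[11pt,reqno]{amsart}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand\R{\mathbb R}
\newcommand\Z{\mathbb Z}
\newcommand\mP{\mathbb P}
\newcommand\cF{\mathcal F}
\newcommand\cK{\mathcal K}
\newcommand\cV{\mathcal V}
\newcommand\cA{\mathcal A}
\newcommand\one{\mathbf 1}

\title[Dyson Brownian motion with charges of both signs]{The Dyson Brownian motion on the circle with charges of both signs: convergence to the viscosity solution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

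\begin{abstract}
We extend the convergence theorem of Bertucci and Pesce for the unitary Dyson Brownian motion to particles of charge $\pm1/N$, where opposite charges attract each other and annihilate. Assume that the intensity $\sigma_N$ of the noise tends to $0$ and that the initial signed empirical measures converge weakly. Then the suitably normalised primitive of the empirical measure converges almost surely, locally uniformly for positive times, to the unique viscosity solution of $\partial_tF+|\partial_\theta F|A_0[F]=0$, where $A_0$ is a multiple of the half Laplacian. Uniqueness comes from a comparison principle for initial data that have one-sided limits but need not be monotone or continuous. For Lipschitz data with the same total charge as the particles, we also obtain a rate. On bounded time intervals, with high probability, the uniform error exceeds the initial one by at most $(\sigma_N^2+1/N)^{1/4}$, up to a logarithmic factor.
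\end{abstract}

\maketitle

{\footnotesize\tableofcontents}

\section{Introduction}

This paper is about the large $N$ limit of Dyson's Brownian motion on the circle when the particles may carry charges of both signs. In the classical model \cite{Dy} all the particles repel each other. C\'epa and L\'epingle \cite{CL} constructed this system at every temperature and identified the limit of its empirical measure. Adapting the approach of \cite{BDLL}, Bertucci and Pesce \cite{BP} proved, for a noise of intensity $2/\sqrt N$, that the primitive of the empirical measure converges almost surely to the viscosity solution of $\partial_tF+\partial_\theta F\,A_0[F]=0$. Here $A_0$ is a multiple of the half Laplacian. Their theorem concerns non decreasing functions $F$. In that case the equation can also be solved through the Stieltjes transform, and this has led to nearly optimal estimates: see \cite{HL} on the line and \cite{AL} for the unitary Brownian motion started from the identity.

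We remove the monotonicity. A downward jump of the primitive is read as a negative charge, and opposite charges attract each other and annihilate when they meet. The expected limit is
\begin{equation}\label{eq:main}
\partial_tF+|\partial_\theta F|\,A_0[F]=0\quad\text{in }(0,\infty)\times\R .
\end{equation}
This equation is known from dislocation dynamics \cite{IMR,BKM}, and it no longer gives a closed equation for the Stieltjes transform. Without noise, it was derived from particles on the line in \cite{FIM} for like charges. Van Meurs, Peletier and Po\v z\'ar \cite{MPP} treated both signs, again without noise, for uniformly continuous limiting data and with no rate. Their paper is the closest to ours. Signed Coulomb particles with noise have been studied by van Meurs, Peletier and Slangen; see \cite{MPS} for the planar system. We claim no novelty for the construction of the process, which is given in Section \ref{se:model} for completeness. To our knowledge, convergence of the noisy system to \eqref{eq:main} has not been proved before.

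In Section \ref{se:pde} we study \eqref{eq:main}. For monotone data with jumps, uniqueness is obtained in \cite{BP} by comparing a solution with its translates. This fails when there are jumps in both directions. We prove a comparison principle for all data with one-sided limits (Theorem \ref{th:strong}). The proof shows that isolated spikes vanish at once and that each jump opens like a semicircle law.

Section \ref{se:conv} contains the main result, Theorem \ref{th:conv}: the convergence theorem of \cite{BP} holds with signed measures in place of probability measures. We assume only that the initial signed empirical measures converge weakly and that the intensity $\sigma_N>0$ of the noise tends to $0$. In particular, like charges are allowed to collide. The convergence is almost sure and locally uniform for $t>0$. The condition on $\sigma_N$ cannot be dropped, since a noise that does not vanish adds a second order term to the limit, already for like charges \cite{CL}. The theorem follows from a non asymptotic comparison between the particles and any solution with Lipschitz datum and the same total charge (Theorem \ref{th:quant}). When $\sigma_N^2=O(1/N)$, this comparison bounds the error on $[0,T]$, with high probability, by the initial error plus $CN^{-1/4}(\log N)^{5/2}$, whatever the number of particles.

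The discrete comparison principle of \cite{BP} matches two systems particle by particle, which is not possible here. The argument of \cite{MPP} follows the one particle that touches a test function, and the noise rules this out as well. We follow instead, for each level of the primitive, the first particle at that level to the right of a fixed point. The velocities of these \emph{records} are bounded below in terms of a system of like charges. (Discarding neutral pairs to reduce to like charges is an idea that appears in \cite{MPP}.) After summing over the levels, the singular terms have a good sign and the noise is averaged. We combine this with inf-convolution, as in the classical error estimates for monotone schemes \cite{CrL,CIL}.

We do not claim that the exponent $1/4$ is optimal. For like charges the estimates of \cite{HL,AL} are much sharper in their settings. Moreover, our theorems control the signed measure. We identify the limit of each species separately only when the initial number of sign changes is bounded (Corollary \ref{co:species}).

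\section{The signed Dyson model: particles in interaction with annihilation}\label{se:model}

\subsection{The model}
For $a\in\R$, let $\cF_a$ be the set of locally bounded $f:\R\to\R$ such that $f(\theta+2\pi)=f(\theta)+a$. Fix $N\ge1$ and $\sigma>0$, and write $h=1/N$.

An initial configuration is a deterministic right continuous step function $F_N(0,\cdot)$ with values in $h\Z$, which belongs to some $\cF_a$. A jump of size $\pm jh$ stands for $j$ particles of sign $\pm1$. Let $n$ be the number of particles in a period; it need not be equal to $N$. We label the particles by $\Z$ in non decreasing order, so that positions and signs satisfy $\lambda^{i+n}=\lambda^i+2\pi$ and $b_{i+n}=b_i$. Let $B^1,\dots,B^n$ be independent Brownian motions for a filtration satisfying the usual conditions, and set $B^{i+n}=B^i$.

The living particles keep their order and solve
\begin{equation}\label{eq:sde}
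d\lambda^i_t=h\sum_{j\ne i}b_ib_j\cot\Big(\frac{\lambda^i_t-\lambda^j_t}2\Big)dt+\sigma\,dB^i_t ,
\end{equation}
where the sum runs over the other living particles modulo $n$. When a point is reached by $n_+\ge1$ positive and $n_-\ge1$ negative particles, $\min(n_+,n_-)$ particles of each sign die and remain at that point. They are chosen by any fixed rule. We call such a time an annihilation time. Solutions are continuous and adapted. We require each term of the drift to be locally integrable on $[\varsigma,\varsigma')$, whenever $\varsigma$ is $0$ or an annihilation time and $\varsigma'\le\infty$ is the next annihilation time.

The primitive at time $t$ is
\begin{equation}\label{eq:FN}
F_N(t,\theta)=F_N(0,\theta)+h\sum_{i\in\Z}b_i\big(\one_{\lambda^i_t\le\theta}-\one_{\lambda^i_0\le\theta}\big).
\end{equation}
Dead particles cancel in pairs, so $\mu_N(t)=\partial_\theta F_N(t,\cdot)$ is the signed empirical measure of the living ones.

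\begin{remark}
The system of \cite{BP} corresponds to $n=N$, $b_i=1$ and $\sigma=2/\sqrt N$. The primitive used there is pinned at the origin. It differs from \eqref{eq:FN} by a function of time, which counts the charge that has crossed the origin. We keep this term so that the limit equation holds without a time dependent constant. Dyson's parameter is $\beta=4/(N\sigma^2)$, and like charges collide when $\beta<1$.
\end{remark}

\subsection{Well-posedness of the model}

\begin{proposition}
For every initial configuration and every $\sigma>0$, the system has a unique strong solution on $[0,\infty)$.
\end{proposition}

\begin{proof}
For like charges this is proved in \cite{CL}: for any $n$, any $h,\sigma>0$ and any ordered initial positions, possibly equal, \eqref{eq:sde} has a unique strong solution, and the terms of its drift are locally integrable.

Suppose that both signs are present. Cut the particles on the circle into maximal blocks of consecutive like charges. Let $g(t)$ be the smallest gap between neighbours of opposite signs, so that $g(0)>0$. Two particles from different blocks are at distance at least $g$ on the circle.

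In the interaction between different blocks, replace $\cot(\cdot/2)$ by a smooth periodic function that agrees with it at distance at least $\varepsilon$ from $2\pi\Z$. We get a product of systems of like charges, perturbed by a bounded Lipschitz drift. Girsanov's theorem gives a weak solution. Pathwise uniqueness follows from Gronwall's lemma, because $\cot(\cdot/2)$ decreases on $(0,2\pi)$. Hence there is a unique strong solution, and it solves \eqref{eq:sde} until $g$ reaches $\varepsilon$. Letting $\varepsilon\downarrow0$, we obtain a unique solution up to the limit $\varsigma$ of these times.

Let $\varphi$ be smooth and periodic. The drift of $\sum_{i=1}^n\varphi(\lambda^i_t)$ is
\[
h\sum_{i<j}b_ib_j\big(\varphi'(\lambda^i)-\varphi'(\lambda^j)\big)\cot\Big(\frac{\lambda^i-\lambda^j}2\Big)+\frac{\sigma^2}2\sum_i\varphi''(\lambda^i),
\]
which is bounded. So on $\{\varsigma<\infty\}$ the unordered configuration converges on the circle as $t\uparrow\varsigma$. Each continuous path $\lambda^i$ then approaches a discrete subset of $\R$, and therefore converges. Since $g(\varsigma-)=0$, at least two particles per period die at time $\varsigma$. No two survivors of opposite signs are at the same point, so we can start again. This happens at most $n/2$ times.
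\end{proof}

The following facts are immediate from the construction.
\begin{enumerate}
\item[(P1)] If no particle, living or dead, is at $y$ at time $t$, then $F_N(\cdot,y)$ is constant near $t$.
\item[(P2)] Living particles at the same point have the same sign. Hence, if $(s,y')$ is close to $(t,y)$ and $s\ge t$, then $F_N(s,y')$ lies between $F_N(t,y-)$ and $F_N(t,y)$.
\item[(P3)] For almost every $t$ the living particles are distinct, since the terms of the drift are integrable.
\item[(P4)] The function $-F_N$ and the right continuous version of $F_N(t,-\theta)$ are primitives of systems of the same kind.
\end{enumerate}

\section{Study of the primitive equation without monotonicity}\label{se:pde}

\subsection{Notation}
For $0<z\le\pi$ let $J(z)=1/(2\sin^2(z/2))$. Then $J(z)\le Cz^{-2}$, $|J'(z)|\le Cz^{-3}$ and $\int_z^\pi J=\cot(z/2)\le2/z$. With $D_zf(\theta)=2f(\theta)-f(\theta+z)-f(\theta-z)$, the operators of \cite{BP} are
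\[
I_{1,\delta}[f]=\int_0^\delta D_zf\,J(z)\,dz,\qquad I_{2,\delta}[f]=\int_\delta^\pi D_zf\,J(z)\,dz,\qquad A_0=I_{1,\delta}+I_{2,\delta}.
\]
If $f\in\cF_a$ has a H\"older derivative, then $A_0[f]$ is the principal value convolution on the circle of $f'$ with $\cot(\cdot/2)$.

When these operators are evaluated at a jump $\lambda$ of the step function $f$ of a particle configuration, $f(\lambda)$ stands for the mean of the two one-sided limits. Let $\chi_\delta$ be the odd function equal to $\int_z^\delta J$ for $0<z\le\delta$ and to $0$ for $\delta\le z\le\infty$. It is non increasing on $(0,\infty)$, and $|\chi_\delta(z)|\le2/|z|$. By Fubini's theorem,
\begin{equation}\label{eq:step}
I_{1,\delta}[f](\lambda)=\sum_{y\ne\lambda}\big(f(y+)-f(y-)\big)\chi_\delta(\lambda-y).
\end{equation}
Taking $\delta=\pi$, we see that the drift in \eqref{eq:sde} is $b_iA_0[F_N(t,\cdot)](\lambda^i_t)$ when the living particles are distinct. This explains the form of \eqref{eq:main}.

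\subsection{Primitive equation}
We use the local formulation of viscosity solutions. All sub and supersolutions below are locally bounded on $[0,\infty)\times\R$. They belong at every time to a class $\cF_a$ that does not depend on time.

\begin{definition}
An upper semicontinuous function $U$ is a subsolution of \eqref{eq:main} if
\[
\partial_t\phi(t_0,\theta_0)+|\partial_\theta\phi(t_0,\theta_0)|\big(I_{1,\delta}[\phi(t_0,\cdot)](\theta_0)+I_{2,\delta}[U(t_0,\cdot)](\theta_0)\big)\le0
\]
whenever $t_0>0$, $0<\delta<\pi$, $\phi\in C^2$, and $(t_0,\theta_0)$ maximises $U-\phi$ among the points with $t$ near $t_0$ and $|\theta-\theta_0|\le\delta$. A function $V$ is a supersolution if $-V$ is a subsolution.

Let $F_0\in\cF_a$ have one-sided limits at every point. Let $F_0^*(x)$ and $F_{0*}(x)$ be the larger and the smaller of $F_0(x-)$ and $F_0(x+)$. A solution with initial datum $F_0$ is a function on $(0,\infty)\times\R$ that becomes a subsolution when extended by $F_0^*$ at $t=0$, and a supersolution when extended by $F_{0*}$.
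\end{definition}

These notions are invariant under translations, under $\theta\mapsto-\theta$ and under addition of constants. We use the standard stability properties \cite{BI}. Locally uniform limits of continuous solutions are solutions, and locally bounded decreasing limits of continuous solutions are subsolutions. The next statement is also classical; see \cite{IMR,BKM}, and \cite{BP} for the comparison argument on the circle.

\begin{proposition}\label{pr:classical}
\begin{enumerate}
\item[(i)] Let $U$ be a subsolution and $V$ a supersolution on $[0,T]$, in the same class $\cF_a$. If $U\le V$ at $t=0$, then $U\le V$ on $[0,T)$.
\item[(ii)] Each continuous $F_0\in\cF_a$ is the initial datum of a unique solution. The flow preserves order and Lipschitz constants in $\theta$, and does not increase uniform distances.
\item[(iii)] Let $F$ be the solution with an $L$-Lipschitz datum $F_0$, and let $0<\rho<1/2$. There is a solution $V$ with $|V-F|\le L\rho$ that is $L$-Lipschitz in $\theta$ and $C_L\log(1/\rho)$-Lipschitz in $t$.
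\end{enumerate}
\end{proposition}

\begin{proof}
(i) Suppose not. For small $\eta>0$, the function
\[
U(t,x)-V(s,y)-\frac{(x-y)^2+(t-s)^2}{2\varepsilon}-\frac\eta{T-t}
\]
then has a supremum that is positive uniformly in $\varepsilon$. It is attained, by periodicity along the diagonal. For small $\varepsilon$ a maximum point satisfies $0<t,s<T$. Translating $x$ and $y$ together gives $I_{2,\delta}[U(t,\cdot)](x)\ge I_{2,\delta}[V(s,\cdot)](y)$. Subtracting the two viscosity inequalities, we find $\eta/T^2\le C\delta|x-y|/\varepsilon^2$. This is false for small $\delta$.

(ii) If $G\in\cF_a$ is $C^2$ and $\Lambda=\|G'\|_\infty\|A_0[G]\|_\infty$, then $G-\Lambda t$ is a subsolution and $G+\Lambda t$ is a supersolution. Perron's method \cite{CIL,IMR} and (i) give a continuous solution between them. By (i) and the invariances, this solution is $\Lambda$-Lipschitz in $t$, and the flow has the stated properties. Continuous data are obtained by uniform approximation.

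(iii) Mollify $F_0$ at scale $\rho$. We get $G$ with $|G-F_0|\le L\rho$, $|G'|\le L$ and $|D_zG|\le CL\min(z,z^2/\rho)$. Hence $\Lambda\le CL^2\log(1/\rho)$, and we take for $V$ the solution with datum $G$.
\end{proof}

\subsection{Uniqueness of viscosity solution for discontinuous data}
For $j>0$, let $\Sigma_j(t,\cdot)$ be $j$ times the distribution function of the semicircle law on $[-\sqrt{8jt},\sqrt{8jt}]$, and let $\Sigma_0=0$. This is the well known self-similar solution on the line (see \cite{BKM}). We have $\partial_t\Sigma_j=-\frac y{2t}\partial_y\Sigma_j$ and $0\le\partial_y\Sigma_j\le\sqrt{j/t}$. On the support of $\partial_y\Sigma_j$,
\begin{equation}\label{eq:semicircle}
\mathrm{p.v.}\int\frac2{y-y'}\,\partial_y\Sigma_j(t,y')\,dy'=\frac y{2t}.
\end{equation}

\begin{lemma}\label{le:barrier}
Let $U$ be a subsolution, $\alpha\in\R$ and $j\ge0$. Assume that $\limsup_{y\uparrow0}U(0,y)\le\alpha$ and $U(0,0)\le\alpha+j$. For every $\eta>0$ there are $r,K,t_1>0$ such that
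\[
U(t,y)\le\alpha+\eta+\Sigma_j(t,y+Kt)\qquad\text{for }|y|\le r,\ 0<t<t_1 .
\]
\end{lemma}

\begin{proof}
Let $\cF_a$ be the class of $U$, and let $H(y)=j(1+\lfloor y/2\pi\rfloor)$. For some $r<1$ we have $U(0,\cdot)-H\le\alpha+\eta/2$ on $[-2r,2r]$. So there is a smooth $\varphi\in\cF_{a-j}$, equal to $\alpha+\eta/2$ on $[-r,r]$, such that $U(0,\cdot)\le H+\varphi$ on $\R$.

For $8jt\le1$, let $\Sigma(t,\cdot)\in\cF_j$ coincide with $\Sigma_j(t,\cdot)$ on $[-\pi,\pi]$. Since $|\cot(z/2)-2/z|\le1$ for $|z|\le2$, \eqref{eq:semicircle} gives
\[
\big|\partial_t\Sigma+\partial_y\Sigma\,A_0[\Sigma]\big|\le j\,\partial_y\Sigma .
\]
For $0<\varepsilon\le t_1$ and $0\le t\le t_1$, put
\[
\Phi(t,y)=\Sigma\big(t+\varepsilon,\,y+\sqrt{8j\varepsilon}+Kt\big)+\varphi(y)+Kt .
\]
Then $\Phi(0,\cdot)\ge H+\varphi$. Given $K$, we choose $t_1$ so small that $Kt_1\le\eta/2$ and that, within $[-\pi,\pi]$, the first term of $\Phi$ varies only on $[-r/2,r/2]$.

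The quantity $\partial_t\Phi+|\partial_y\Phi|A_0[\Phi]$ is at least $(K-j-\|A_0[\varphi]\|_\infty)\partial_y\Sigma$ for $|y|\le r$. For $r\le|y|\le\pi$ it is at least $K-\|\varphi'\|_\infty(4j/r+\|A_0[\varphi]\|_\infty)$. Both bounds are non negative for large $K$. Since $\Phi$ is $C^1$ with a H\"older derivative in $y$, it is a supersolution. Proposition \ref{pr:classical} gives $U\le\Phi$ for $t<t_1$, and we let $\varepsilon\downarrow0$.
\end{proof}

\begin{theorem}[Comparison principle for discontinuous data]\label{th:strong}
Let $F_0\in\cF_a$ have one-sided limits at every point. Let $U$ be a subsolution and $V$ a supersolution, both in the class $\cF_a$. Assume that, for every $x$ and on each side of $x$,
\[
\limsup_{y\to x\pm}U(0,y)\le F_0(x\pm)\le\liminf_{y\to x\pm}V(0,y),
\]
where the value $y=x$ is excluded. Then $U\le V$ on $(0,\infty)\times\R$.
\end{theorem}

\begin{proof}
Replace $U(0,x)$ by $\limsup_{t\downarrow0,\,y\to x}U(t,y)$, the limit being taken along positive times. This does not increase $U$, and $U$ remains a subsolution. We make the symmetric change for $V$.

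\emph{Step 1: $U(0,\cdot)\le F_0^*$.} By translation it is enough to consider the origin. Let $M=U(0,0)$ and $m=F_0^*(0)$, and suppose that $g=M-m>0$. Apply Lemma \ref{le:barrier} to $U$ and to its reflection, with $\alpha=m$, $j=g$ and $\eta=g/4$. With $C_1=\sqrt{8g}+1$, we find $r\in(0,1)$ such that for all small $t>0$,
\begin{equation}\label{eq:cone}
U(t,y)\le m+g/4\qquad\text{if }C_1\sqrt t\le|y|\le r.
\end{equation}
Fix $0<c_1<\min\big(g/8,\,g^2/(48C_1^2)\big)$. For small $s$, let $w=C_1\sqrt s$ and $p=\pm g/(24w)$. We claim that
\begin{equation}\label{eq:tilt}
U(t,y)+py+c_1t/s\le M\qquad\text{on }[0,s)\times[-3w,3w].
\end{equation}
This holds at $t=0$, by \eqref{eq:cone} and $|py|\le g/8$.

Suppose that \eqref{eq:tilt} fails. For small $\varepsilon$, its left side minus $\varepsilon/(s-t)$ has a maximum larger than $M$, at a point $(t,y)$ with $0<t<s$. There $U(t,y)>m+3g/4$, so $|y|<w$ by \eqref{eq:cone}. Using \eqref{eq:cone} again, $D_zU(t,\cdot)(y)\ge g$ for $2w\le z\le r/2$. Hence, for small $s$,
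\[
I_{2,2w}[U(t,\cdot)](y)\ge g\cot w-C\ge g/(2w),
\]
where $C$ does not depend on $s$. The test function is affine in $y$, so its $I_{1,2w}$ vanishes. The subsolution inequality gives $|p|\,g/(2w)\le c_1/s$, that is, $g^2/(48C_1^2)\le c_1$. This contradiction proves \eqref{eq:tilt}.

Using both signs of $p$, together with \eqref{eq:cone}, we get $U(s/2,y)\le M-c_1/2$ for all $|y|\le r$ and all small $s$. This contradicts the definition of $M$. Thus $U(0,\cdot)\le F_0^*$, and symmetrically $V(0,\cdot)\ge F_{0*}$.

\emph{Step 2: small times.} Fix $\eta>0$ and a point, which we again take to be the origin. After a reflection, we may assume $j=F_0(0+)-F_0(0-)\ge0$. By Step 1, Lemma \ref{le:barrier} applies to $U$ with $\alpha=F_0(0-)$, and to $-V(t,-y)$ with $\alpha=-F_0(0+)$. Since $\Sigma_j(t,-y)=j-\Sigma_j(t,y)$, we get, for $y$ near $0$ and $t$ small,
\[
U(t,y)-V(t,y)\le2\eta+\Sigma_j(t,y+Kt)-\Sigma_j(t,y-Kt)\le2\eta+2K\sqrt{jt}.
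\]
Finitely many such neighbourhoods cover a period, and $\eta$ is arbitrary. It follows that $\limsup_{t\downarrow0}\sup_y(U-V)(t,y)\le0$. By Proposition \ref{pr:classical}, $\sup_y(U-V)(t,y)$ is non increasing in $t$, and the theorem follows.
\end{proof}

\begin{corollary}\label{co:wp}
Every $F_0\in\cF_a$ with one-sided limits is the initial datum of a unique solution $F$, which is continuous for $t>0$. If $F_0$ is non decreasing, so is $F(t,\cdot)$, and \eqref{eq:main} reduces to the primitive Dyson equation of \cite{BP}.
\end{corollary}

\begin{proof}
Let $U$ be the decreasing limit, as $k\to\infty$, of the solutions with data $\sup_y\{F_0^*(y)-k|\cdot-y|\}$. Define $V\le U$ symmetrically. Then $U$ is a subsolution with $U(0,\cdot)=F_0^*$, and $V$ is a supersolution with $V(0,\cdot)=F_{0*}$. By Theorem \ref{th:strong}, $U=V$ for $t>0$. The same theorem gives uniqueness. Applied to $F$ and its translates, it also gives monotonicity.
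\end{proof}

\section{Convergence of the system of particles}\label{se:conv}

\subsection{Records of the periodic system}
Given a base point $x\in\R$ and $k\in\Z$, the $k$-th record is
\[
r_k(t)=\inf\{y\ge x:\ F_N(t,y)\ge kh\}\in[x,+\infty].
\]
It is non decreasing in $k$.

\begin{lemma}\label{le:ito}
Let $t_1\ge0$ and $\tau>0$, and let $\cK\subset\Z$ be finite. For $k\in\cK$, let $S_k\in[t_1,t_1+\tau]$ be a stopping time. Assume that $F_N(t,\cdot)<kh$ on a fixed open interval containing $x$ whenever $t_1\le t<S_k$. Let $f_k(t,r)$ be $C^2$, non increasing in $r$, and zero for $x+\pi\le r\le\infty$. Set
\[
Z_t=\sum_{k\in\cK}f_k\big(t\wedge S_k,r_k(t\wedge S_k)\big).
\]
Let $M_1,M_2>0$ be constants such that almost surely, for almost every $t\ge t_1$,
\[
\sum\Big(\partial_tf_k+\partial_rf_k\,A_0[F_N]+\frac{\sigma^2}2\partial_r^2f_k\Big)(t,r_k)\le M_1,\qquad\sum\big(\partial_rf_k(t,r_k)\big)^2\le M_2 ,
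\]
where the sums run over the $k$ with $t<S_k$ and $r_k(t)<\infty$. Then for every $z>0$,
\[
\mP\Big(\sup_{t\ge t_1}Z_t-Z_{t_1}\ge M_1\tau+z\Big)\le\exp\Big(-\frac{z^2}{2\sigma^2M_2\tau}\Big).
\]
\end{lemma}

\begin{proof}
Read the jumps of $F_N(t,\cdot)$ one living particle at a time, in the order of the labels. We say that a particle has level $k$ if its jump connects $(k-1)h$ and $kh$. Levels do not change between annihilation times.

For $t<S_k$, no particle of level $k$ is at $x$, by (P2). Moreover $r_k(t)$, when finite, is the position of the first particle of level $k$ to the right of $x$, and this particle is positive. By continuity, its label $i(k,t)$ is constant between annihilation times. At an annihilation time $t\le S_k$, (P1) and right continuity in $y$ show that $F_N(t,\cdot)<kh$ on $[x,r_k(t-))$. So $r_k$ can only jump upwards, and $Z$ only downwards.

We apply It\^o's formula on the compact subintervals of each $[\varsigma,\varsigma')$ and pass to the limit at $\varsigma'$. This gives
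\[
Z_t-Z_{t_1}\le M_1\tau+\sigma\sum_k\int_{t_1}^{t\wedge S_k}\partial_rf_k(s,r_k(s))\,dB^{i(k,s)}_s .
\]
The particles that contribute lie in $(x,x+\pi)$ and have different levels, so their Brownian motions are independent. The bracket of the martingale is therefore at most $\sigma^2M_2\tau$. The exponential martingale inequality concludes the proof.
\end{proof}

\subsection{Discrete comparison with like charges}

\begin{lemma}\label{le:envelope}
Fix a time at which the living particles are distinct. Let $\cK$ be a finite interval of integers such that $F_N\le h\max\cK$ on $[x,x']$. Let $z_j\le r_j$, for $j\in\cK$, be a non decreasing sequence whose finite terms are distinct. If $k\in\cK$, $z_k=r_k$ and $[r_k-\delta,r_k+\delta]\subset[x,x']$, then
\[
I_{1,\delta}[F_N](r_k)\ge h\sum_{j\in\cK\setminus\{k\}}\chi_\delta(z_k-z_j).
\]
\end{lemma}

\begin{proof}
Let $\widehat F(y)=h(\min\cK-1)+h\,\#\{j\in\cK:z_j\le y\}$. If $y\in[x,x']$ and $F_N(y)=ih$, then $i\le\max\cK$, and $z_j\le r_j\le y$ for all $j\le i$ in $\cK$. Hence $F_N\le\widehat F$ on $[x,x']$. Both functions jump from $(k-1)h$ to $kh$ at $r_k$. Thus $I_{1,\delta}[F_N](r_k)\ge I_{1,\delta}[\widehat F](r_k)$, and we use \eqref{eq:step}.
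\end{proof}

\subsection{Comparison between the particles and a solution}

\begin{theorem}[Quantitative comparison]\label{th:quant}
For $L\ge1$ and $T>0$ there are $\rho_0,c,C>0$, depending only on $L$ and $T$, with the following property. Let $F_0$ be $L$-Lipschitz and in the same class $\cF_a$ as $F_N(0,\cdot)$, and let $F$ be the solution of \eqref{eq:main} with datum $F_0$. Let $0<\rho\le\rho_0$ and $\ell=\log(1/\rho)$, and assume that $\sigma^2+1/N\le\rho^4$. Then
\[
\mP\Big(\sup_{[0,T]\times\R}(F_N-F)>\sup_\R\big(F_N(0,\cdot)-F_0\big)+C\rho\ell^2\Big)\le C\rho^{-8}\exp\Big(-\frac{c\rho^8N}{\ell^2\sigma^2}\Big).
\]
The same bound holds with $F-F_N$ and $F_0-F_N(0,\cdot)$ in place of the two differences.
\end{theorem}

We build a strict supersolution slightly above $F$ and show that $F_N$ is unlikely to touch it for the first time near any given point. The argument depends on the slope at that point.

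\begin{proof}
By (P4) it is enough to prove the first bound. The constants $c,C$ depend only on $L$ and $T$, and $\rho$ is always small enough in terms of $L$ and $T$. We set
\[
\gamma=\rho\ell^2,\qquad\delta=\rho^2,\qquad\kappa=\rho^3/2,\qquad\tau=4\rho^3/\gamma=4\rho^2/\ell^2 .
\]

\subsubsection{Construction of the barrier}
Let $V$ be given by Proposition \ref{pr:classical}(iii), and let $\Lambda=C_L\ell$ be the bound on its Lipschitz constant in time. With $t_*=3\Lambda\rho$, define for $t\ge0$
\begin{equation}\label{eq:infconv}
W(t,y)=\min_{s\ge0,\ x\in\R}\Big\{V(s,x)+\frac{(x-y)^2+(s-t-t_*)^2}{2\rho}\Big\}.
\end{equation}
Every minimiser satisfies $|s-t-t_*|\le2\Lambda\rho$, so $s>0$. The function $W$ is in the class $\cF_a$ and is $C\ell$-Lipschitz, and $|W-F|\le C\rho\ell^2$. Put
\[
\cV(t,y)=W(t,y)+\gamma t+\sup_\R\big(F_N(0,\cdot)-W(0,\cdot)\big)+\rho^3 .
\]
Let $\Delta(t)=\sup_y(F_N-\cV)(t,y)$ and $T^*=\inf\{t:\Delta(t)\ge0\}$. It suffices to bound $\mP(T^*\le T)$.

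By (P1) the function $\Delta$ is lower semicontinuous, and by (P2) it is then right continuous. Hence $T^*>0$, and $\Delta(t)\to0$ as $t\uparrow T^*$ if $T^*$ is finite. For $t_0\ge\rho^4$ and $y_0\in\R$, let $E(t_0,y_0)$ be the event that
\[
F_N(t,y)\ge\cV(t_0,y_0)-\kappa/\ell\quad\text{for some }t\in[t_0-\rho^4,t_0]\text{ with }t<T^*\text{ and some }|y-y_0|<\rho^4 .
\]
On such a cell $\cV$ oscillates by at most $C\ell\rho^4<\kappa/(2\ell)$. By periodicity, $\{T^*\le T\}$ is therefore covered by $C\rho^{-8}$ of these events. It remains to prove that
\begin{equation}\label{eq:goal}
\mP\big(E(t_0,y_0)\big)\le2\exp\Big(-\frac{c\rho^8N}{\ell^2\sigma^2}\Big).
\end{equation}

\subsubsection{Set up}
By translation we take $y_0=0$. Write $E=E(t_0,0)$, $m=\cV(t_0,0)$ and $t_1=\max(t_0-\tau,0)$. Let $(s_0,x_0)$ be a minimiser in \eqref{eq:infconv} for $(t_0,0)$, and set
\[
p=-\frac{x_0}\rho,\qquad q=\frac{t_0+t_*-s_0}\rho,\qquad\psi(y)=\min\Big\{V(s_0,x_0+y)-V(s_0,x_0),\ py+\frac{y^2}{2\rho}\Big\}.
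\]
At $(s_0,x_0)$, the function $V$ is touched from below by a paraboloid with gradient $(q,p)$ and Hessian $-\mathrm{Id}/\rho$. It follows that
\begin{equation}\label{eq:psi}
|p|\le L,\qquad|\psi(y)|\le L|y|,\qquad|\psi(y)-py|\le y^2/(2\rho).
\end{equation}
Let $\cA=I_{2,\delta}[\psi](0)$. Then $|\cA|\le C\ell$ and $\cA\ge I_{2,\delta}[V(s_0,\cdot)](x_0)$. The term $I_{1,\delta}$ of the paraboloid is at most $C\delta/\rho=C\rho$. So the supersolution inequality gives $q\ge-|p|\cA-C\rho$.

Testing \eqref{eq:infconv} with $(s_0,x_0+y)$ and with $(s_0,x_0)$, we obtain
\[
\cV(t,y)\le m+\psi(y)+(q+\gamma)(t-t_0)+\frac{(t-t_0)^2}{2\rho}.
\]
Define
\[
Q=\gamma/2-|p|\cA,\qquad m(t)=m+Q(t-t_0).
\]
Since $q+\gamma-\tau/(2\rho)\ge Q+\gamma/4$, we have $\cV(t,y)\le m(t)+\psi(y)-\gamma(t_0-t)/4$ for $t\in[t_1,t_0]$. Consequently, for all $y\in\R$,
\begin{align}
F_N(t,y)&\le m(t)+\psi(y)&&\text{if }t_1\le t\le t_0\text{ and }t<T^*,\label{eq:H1}\\
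F_N(t_1,y)&\le m(t_1)+\psi(y)-\rho^3&&\text{if }t_1<T^*.\label{eq:H2}
\end{align}
For \eqref{eq:H2} we used $\gamma\tau/4=\rho^3$ when $t_1=t_0-\tau$, and $\Delta(0)=-\rho^3$ when $t_1=0$.

\subsubsection{The case of a large slope}
Assume that $|p|\ge\rho\sqrt\ell$. By reflection we may take $p>0$. Note that $\rho^3/p\le\delta/\sqrt\ell$. Set
\[
\xi_k=\frac{kh-m}p,\qquad\cK=\{k:|\xi_k|\le4\delta\},\qquad\zeta_k(t)=\frac1p\Big(kh-m(t)+\kappa-\frac{2\xi_k^2}\rho\Big).
\]
The $\zeta_k$ are reference particles that we compare with the records. We have $\#\cK\le C\rho^2N$ and $\dot\zeta_k=\cA-\gamma/(2p)$. Since $|Q|\tau\le2\rho^3+Cp\delta/\ell$, for $t\in[t_1,t_0]$ and $k\in\cK$ we have
\begin{equation}\label{eq:close}
|m(t)-m|\le Cp\delta/\sqrt\ell,\qquad|\zeta_k(t)-\xi_k|\le C\delta/\sqrt\ell .
\end{equation}

We take the base point $x=-6\delta$ and the stopping times $S_k=\max(t_1,T^*\wedge t_0)$. For $t_1\le t<S_k$, \eqref{eq:psi}, \eqref{eq:H1} and \eqref{eq:close} give $F_N<h\min\cK$ on $(-7\delta,-5\delta)$ and $F_N\le h\max\cK$ on $[-6\delta,2\delta]$. With $\nu=\lceil\ell\rceil$, we shall apply Lemma \ref{le:ito} to
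\[
f_k(t,r)=\Big(\frac p\kappa\big(\zeta_k(t)-r\big)_+\Big)^\nu .
\]
Write $d_k=\frac p\kappa(\zeta_k-r_k)_+$ and $g_k=\nu d_k^{\nu-1}$. We call $k$ \emph{active} if $d_k>0$.

\smallskip
\emph{Position of the active records.} Let $k\in\cK$ be active at a time $t\in[t_1,t_0]$ with $t<T^*$. Then $|r_k|\le6\delta$. Since $F_N(t,r_k)\ge kh$, \eqref{eq:H1} gives
\begin{equation}\label{eq:rk}
kh-m(t)-pr_k\le r_k^2/(2\rho)\le18\rho^3 .
\end{equation}
Together with $r_k<\zeta_k$ and \eqref{eq:close}, this shows that $|r_k-\xi_k|\le C\delta/\sqrt\ell$. Thus $r_k^2\le2\xi_k^2+C\delta^2/\ell$, and the first inequality of \eqref{eq:rk} yields
\[
0<\kappa d_k\le\kappa-\xi_k^2/\rho+C\rho^3/\ell .
\]
Hence every active $k$ satisfies
\begin{equation}\label{eq:active}
d_k\le1+C/\ell,\qquad|\xi_k|\le3\delta/4,\qquad|r_k|\le\delta .
\end{equation}
At time $t_1$, \eqref{eq:H2} lowers the bound on $\kappa d_k$ by $\rho^3=2\kappa$, so no $k$ is active. In other words, $Z_{t_1}=0$ on $\{t_1<T^*\}$.

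\smallskip
\emph{Long range interaction.} For the next estimates, fix $t\in[t_1,t_0]$ with $t<T^*$ at which the living particles are distinct. Let $e(y)=\psi(y)-py$ and
\[
\Gamma(r)=\int_\delta^\pi\big(e(r+z)+e(r-z)\big)J(z)\,dz,
\]
so that $\Gamma(0)=-\cA$. An integration by parts gives
\[
\Gamma'(r)=\Big[\big(e(r+z)-e(r-z)\big)J(z)\Big]_{z=\delta}^{z=\pi}-\int_\delta^\pi\big(e(r+z)-e(r-z)\big)J'(z)\,dz .
\]
For $|r|\le\delta\le z$ we have $|e(r\pm z)|\le2z^2/\rho$ by \eqref{eq:psi}. So $|\Gamma'|\le C\ell/\rho$ on $[-\delta,\delta]$.

If $k$ is active, then $r_k<\zeta_k$ implies $(k-\frac12)h\ge m(t)+pr_k-\rho^3$. By \eqref{eq:H1} and \eqref{eq:active},
\begin{equation}\label{eq:far}
I_{2,\delta}[F_N](r_k)\ge-4\rho^3/\delta-\Gamma(r_k)\ge\cA-C\rho\ell .
\end{equation}

\smallskip
\emph{Short range interaction.} On $[-4\delta,4\delta]$, the map $\xi\mapsto\xi-2\xi^2/(p\rho)$ has slope between $1/2$ and $2$. So $\zeta_k$ is strictly increasing in $k\in\cK$, and so is $z_k=\min(r_k,\zeta_k)$. The weight $g_k$ is a non decreasing function of $\zeta_k-z_k$, and $\chi_\delta$ is non increasing on $(0,\infty)$. Therefore, for $j<k$,
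\[
(g_k-g_j)\big(\chi_\delta(z_k-z_j)-\chi_\delta(\zeta_k-\zeta_j)\big)\ge0 .
\]
We apply Lemma \ref{le:envelope} to each active $k$, and then sum the last inequality over $j<k$. As $\chi_\delta$ is odd, we get
\[
\sum_kg_kI_{1,\delta}[F_N](r_k)\ge h\sum_kg_k\sum_{j\ne k}\chi_\delta(z_k-z_j)\ge h\sum_kg_k\sum_{j\ne k}\chi_\delta(\zeta_k-\zeta_j).
\]

Let $k$ be active, let $i\ge1$ and put $s=ih/p$. The terms $j=k\pm i$ vanish if $s>2\delta$. If $s\le2\delta$, both indices belong to $\cK$. In that case the gaps $\zeta_k-\zeta_{k-i}$ and $\zeta_{k+i}-\zeta_k$ are at least $s/2$, and they differ by $4s^2/(p\rho)$. Since $|\chi_\delta'(z)|\le Cz^{-2}$, the sum of the two terms is at most $C/(p\rho)$ in absolute value. There are at most $2p\delta/h$ such values of $i$. Hence
\begin{equation}\label{eq:near}
\sum_kg_kI_{1,\delta}[F_N](r_k)\ge-C\rho\sum_kg_k .
\end{equation}

\smallskip
\emph{Use of It\^o's formula.} We combine \eqref{eq:far}, \eqref{eq:near} and the value of $\dot\zeta_k$, and we use $Cp\rho\ell\le\gamma/4$ and $\sigma^2\le\rho^4$. The first sum in Lemma \ref{le:ito} is then at most
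\[
\sum_k\Big(-\frac\gamma{4\kappa}\,\nu d_k^{\nu-1}+\frac{\sigma^2p^2}{2\kappa^2}\,\nu^2d_k^{\nu-2}\Big)\le\sum_k\frac{\nu d_k^{\nu-2}}\kappa\Big(C\rho\ell-\frac{\rho\ell^2}4d_k\Big).
\]
A term on the right is positive only if $d_k\le C/\ell$. It is then at most $C\ell^2\rho^{-2}(C/\ell)^{\nu-2}$, which is less than $1$ because $\nu\ge\log(1/\rho)$. So we can take $M_1=C\rho^2N$. By \eqref{eq:active} we have $g_k\le C\ell$, so we can take $M_2=C\ell^2\rho^{-4}N$. Thus
\[
M_1\tau\le C\rho^4N,\qquad M_2\tau\le C\rho^{-2}N .
\]

Suppose now that $E$ occurs, at a point $(t,y)$. At least $\kappa N/(2\ell)$ integers $k$ satisfy $\kappa/\ell\le m-kh\le2\kappa/\ell$. They belong to $\cK$, and for them $r_k(t)\le\rho^4$ and $\xi_k^2/\rho\le\rho^3/\ell^3$. Moreover $|m(t)-m|\le C\ell\rho^4$. Hence $d_k\ge1-3/\ell$ for these $k$, and $Z_t\ge c\rho^3N/\ell$. Lemma \ref{le:ito}, with $z$ equal to half of this bound, gives \eqref{eq:goal}.

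\subsubsection{The case of a small slope}
Assume that $|p|<\rho\sqrt\ell$. Then $|p\cA|\le C\rho\ell^{3/2}$, so $Q\ge0$ and $m(t)\le m$ on $[t_1,t_0]$. Let $R=\delta/(4\sqrt\ell)$. By \eqref{eq:psi}, $\psi\le3\rho^3/4$ on $[-2R,2R]$. On this interval, \eqref{eq:H1} and \eqref{eq:H2} give
\begin{equation}\label{eq:flat}
F_N(t,\cdot)\le m+3\rho^3/4,\qquad F_N(t_1,\cdot)\le m-\rho^3/4 ,
\end{equation}
for $t\in[t_1,t_0]$ with $t<T^*$. We show that only a few levels have time to travel to the origin.

Let $\cK=\{k:m-\rho^3/4<kh\le m+\rho^3\}$, so that $\#\cK\le2\rho^3N$. Take the base point $x=0$, and let $l_k$ denote the records of the reflected system. Set
\[
T_k=\inf\{t\ge t_1:\min(r_k(t),l_k(t))\le R/2\},\qquad S_k=\max(t_1,T_k\wedge T^*\wedge t_0).
\]
The times $S_k$ are non decreasing in $k$, and $F_N<kh$ on $(-R/2,R/2)$ for $t_1\le t<S_k$.

Let $\omega\ge0$ be smooth and non increasing, equal to $1$ on $(-\infty,R/2]$ and to $0$ on $[R,\infty]$, with $|\omega'|\le C/R$ and $|\omega''|\le C/R^2$. Define
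\[
Z^+_t=\sum_{k\in\cK}\omega\big(r_k(t\wedge S_k)\big),\qquad Z^-_t=\sum_{k\in\cK}\omega\big(l_k(t\wedge S_k)\big).
\]
By \eqref{eq:flat}, both vanish at time $t_1$ on $\{t_1<T^*\}$. We check the hypotheses of Lemma \ref{le:ito} for $Z^+$; the argument for $Z^-$ is symmetric.

Fix a time at which the living particles are distinct. The set $\cK_t=\{k\in\cK:t<S_k\}$ is an upper segment of $\cK$. For $k\in\cK_t$ let $g_k=-\omega'(r_k)\ge0$. If $g_k>0$, then $R/2<r_k<R$, and \eqref{eq:H1} gives $F_N(t,r_k\pm z)\le m+3Lz$ for $z\ge R/2$. Since $(k-\frac12)h\ge m-\rho^3/2$,
\[
I_{2,R/2}[F_N](r_k)\ge-\int_{R/2}^\pi(\rho^3+6Lz)J(z)\,dz\ge-C\ell .
\]
By \eqref{eq:flat}, Lemma \ref{le:envelope} applies on $[0,2R]$, with the set $\cK_t$ and $z_j=r_j$. Using $|g_k-g_j|\le C|r_k-r_j|/R^2$, we find
\[
\sum_{k\in\cK_t}g_kI_{1,R/2}[F_N](r_k)\ge h\sum_{\substack{j<k\text{ in }\cK_t\\ r_k<\infty}}(g_k-g_j)\chi_{R/2}(r_k-r_j)\ge-\frac{Ch(\#\cK)^2}{R^2}.
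\]
We can therefore take
\[
M_1=C\rho^3N\Big(\frac\ell R+\frac{\rho^3+\sigma^2}{R^2}\Big),\qquad M_2=\frac{C\rho^3N}{R^2}.
\]
These satisfy $M_1\tau\le C\rho^3N/\sqrt\ell$ and $M_2\tau\le C\rho N$.

Suppose that $E$ occurs, at a point $(t,y)$. At least $\rho^3N/8$ elements of $\cK$ satisfy $kh\le m-\kappa/\ell$, and for each of them $S_k=T_k\le t$. By (P1) and \eqref{eq:flat}, $F_N(T_k,\cdot)<kh$ on $(-R/2,R/2)$. By (P2), this inequality persists near $0$ for a short time. So $r_k$ and $l_k$ are right continuous at $T_k$, and one of them is at most $R/2$ at that time. Hence $Z^+_t+Z^-_t\ge\rho^3N/8$. Lemma \ref{le:ito} with $z=\rho^3N/32$ now gives
\[
\mP(E)\le2\exp(-c\rho^5N/\sigma^2).
\]

\subsubsection{Conclusion of the proof}
We have proved \eqref{eq:goal} in both cases. By the union bound, $\mP(T^*\le T)$ is at most the right side of the inequality in the theorem. On $\{T^*>T\}$ we have $F_N<\cV$ on $[0,T]\times\R$. Since $|W-F|\le C\rho\ell^2$, on this strip
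\[
\cV-F\le\sup_\R\big(F_N(0,\cdot)-F_0\big)+C\rho\ell^2 ,
\]
and the theorem follows.
\end{proof}

\begin{corollary}
Let $F_0$ and $F$ be as in Theorem \ref{th:quant}, and let $\varepsilon=\sigma^2+1/N$ be small enough in terms of $L$ and $T$. With probability at least $1-\exp(-c|\log\varepsilon|^2)$,
\[
\sup_{[0,T]\times\R}|F_N-F|\le\sup_\R|F_N(0,\cdot)-F_0|+C\varepsilon^{1/4}|\log\varepsilon|^{5/2}.
\]
\end{corollary}

\begin{proof}
Take $\rho=\varepsilon^{1/4}|\log\varepsilon|^{1/2}$, and use $\ell\le|\log\varepsilon|$ and $\varepsilon^2\ge\sigma^2/N$.
\end{proof}

\subsection{Convergence of the system of particles}
We now consider one system for each $N$, with $n_N$ initial particles per period and noise of intensity $\sigma_N>0$. The systems may be coupled in any way.

\begin{theorem}[Convergence of the system of particles]\label{th:conv}
Assume that $\sigma_N\to0$, that $n_N/N$ is bounded, and that $F_N(0,\cdot)$ converges in $L^1_{\mathrm{loc}}(\R)$. Let $F_0$ be the right continuous version of the limit, which has locally bounded variation. Then almost surely $F_N$ converges, uniformly on compact subsets of $(0,\infty)\times\R$, to the unique solution $F$ of \eqref{eq:main} with initial datum $F_0$.
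\end{theorem}

\begin{remark}
The hypotheses on the initial data hold as soon as the signed measures $\mu_N(0)$ converge weakly on the circle. Indeed, $n_N/N$ is the total variation of $\mu_N(0)$, which is then bounded by the uniform boundedness principle. The additive constants in $F_N(0,\cdot)$ do not affect the dynamics. If we choose them so that the means on $[0,2\pi]$ converge, the primitives converge in $L^1_{\mathrm{loc}}$. Random data that are independent of the Brownian motions and converge almost surely are treated by conditioning. For positive charges and $\sigma_N=2/\sqrt N$ we recover the convergence theorem of \cite{BP}, with the normalisation \eqref{eq:FN}.
\end{remark}

\begin{proof}
The functions $F_N(0,\cdot)\in\cF_{a_N}$ are locally bounded, uniformly in $N$. Moreover $a_N$ converges to some $a$, and $F_0\in\cF_a$. For an integer $k>1+\sup_N|a_N|$, let $V_N^k$ and $V_{N,k}$ be the solutions with data
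\[
\sup_y\{F_N(0,y)-k|\cdot-y|\}\qquad\text{and}\qquad\inf_y\{F_N(0,y)+k|\cdot-y|\}.
\]
These data are $k$-Lipschitz, belong to $\cF_{a_N}$, and enclose $F_N(0,\cdot)$. For fixed small $\rho$, Theorem \ref{th:quant} applies for large $N$, and its bound is summable in $N$. By the Borel--Cantelli lemma, almost surely, for all $k$ and $T$,
\begin{equation}\label{eq:sandwich}
V_{N,k}-o(1)\le F_N\le V_N^k+o(1)\qquad\text{uniformly on }[0,T]\times\R,\text{ as }N\to\infty .
\end{equation}
We fix an outcome for which this holds. The rest of the argument is deterministic.

Write $F_N(0,\cdot)=P_N^+-P_N^-$, where $P_N^\pm$ are non decreasing and locally bounded uniformly in $N$. By Proposition \ref{pr:classical}(iii), for fixed $k$ the families $(V_N^k)_N$ and $(V_{N,k})_N$ are equicontinuous. By the theorems of Helly and Ascoli, any subsequence has a further subsequence along which $P_N^\pm\to P^\pm$ pointwise, and $V_N^k\to V^k$ and $V_{N,k}\to V_k$ locally uniformly for every $k$.

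The limits $V_k\le V^k$ are continuous solutions in the class $\cF_a$, and they are monotone in $k$. So $U=\inf_kV^k$ is a subsolution, $V=\sup_kV_k$ is a supersolution, and $V\le U$.

The function $\overline F(y)=P^+(y+)-P^-(y-)$ is upper semicontinuous and has the same one-sided limits as $F_0$. Moreover $\limsup F_N(0,y_N)\le\overline F(y)$ whenever $y_N\to y$. Hence $V^k(0,x)\le\sup_y\{\overline F(y)-k|x-y|\}$, and so $U(0,\cdot)\le\overline F$. Symmetrically, $V(0,y)\ge P^+(y-)-P^-(y+)$.

Theorem \ref{th:strong} now gives $U\le F\le V$ for $t>0$, so the three functions are equal there. By Dini's theorem, $V^k$ and $V_k$ converge to $F$ uniformly on compact subsets of $(0,\infty)\times\R$. By \eqref{eq:sandwich}, so does $F_N$ along the extracted subsequence. The limit does not depend on the subsequence, so the whole sequence converges.
\end{proof}

\begin{corollary}\label{co:species}
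In Theorem \ref{th:conv}, assume also that the number of sign changes around the circle at time $0$ is bounded in $N$. Then almost surely, for every $t>0$, the empirical measures of the living positive and negative particles converge weakly to the positive and negative parts of $\partial_\theta F(t,\cdot)$.
\end{corollary}

\begin{proof}
Annihilation does not increase the number of sign changes. So the circle splits into at most $M$ arcs on which $F_N(t,\cdot)$ is monotone, with $M$ independent of $N$. Along a subsequence, the endpoints converge and the direction on each arc is fixed.

Locally away from the limiting endpoints, only one species is present, and the claim follows from Theorem \ref{th:conv}. On a small arc around a limiting endpoint, the total mass of the two species is at most $M+1$ times the oscillation of $F_N(t,\cdot)$ on that arc. This is small for large $N$, because $F_N(t,\cdot)$ converges locally uniformly to a continuous function.
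\end{proof}

\begin{thebibliography}{99}

\bibitem{AL} A. Adhikari and B. Landon, \emph{Local law and rigidity for unitary Brownian motion}, Probab. Theory Related Fields \textbf{187} (2023); arXiv:2202.06714.

\bibitem{BI} G. Barles and C. Imbert, \emph{Second-order elliptic integro-differential equations: viscosity solutions' theory revisited}, Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire \textbf{25} (2008).

\bibitem{BDLL} C. Bertucci, M. Debbah, J.-M. Lasry and P.-L. Lions, \emph{A spectral dominance approach to large random matrices}, J. Math. Pures Appl. \textbf{164} (2022).

\bibitem{BP} C. Bertucci and V. Pesce, \emph{A new approach for the unitary Dyson Brownian motion through the theory of viscosity solutions}, arXiv:2504.16551 (2025).

\bibitem{BKM} P. Biler, G. Karch and R. Monneau, \emph{Nonlinear diffusion of dislocation density and self-similar solutions}, Comm. Math. Phys. \textbf{294} (2010).

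\bibitem{CL} E. C\'epa and D. L\'epingle, \emph{Brownian particles with electrostatic repulsion on the circle: Dyson's model for unitary random matrices revisited}, ESAIM Probab. Stat. \textbf{5} (2001).

\bibitem{CIL} M. G. Crandall, H. Ishii and P.-L. Lions, \emph{User's guide to viscosity solutions of second order partial differential equations}, Bull. Amer. Math. Soc. \textbf{27} (1992).

\bibitem{CrL} M. G. Crandall and P.-L. Lions, \emph{Two approximations of solutions of Hamilton--Jacobi equations}, Math. Comp. \textbf{43} (1984).

\bibitem{Dy} F. J. Dyson, \emph{A Brownian-motion model for the eigenvalues of a random matrix}, J. Math. Phys. \textbf{3} (1962).

\bibitem{FIM} N. Forcadel, C. Imbert and R. Monneau, \emph{Homogenization of some particle systems with two-body interactions and of the dislocation dynamics}, Discrete Contin. Dyn. Syst. \textbf{23} (2009).

\bibitem{HL} J. Huang and B. Landon, \emph{Local law and mesoscopic fluctuations of Dyson Brownian motion for general $\beta$ and potential}, arXiv:1612.06306 (2016).

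\bibitem{IMR} C. Imbert, R. Monneau and E. Rouy, \emph{Homogenization of first order equations with $(u/\varepsilon)$-periodic Hamiltonians. Part II: application to dislocations dynamics}, Comm. Partial Differential Equations \textbf{33} (2008).

\bibitem{MPP} P. van Meurs, M. A. Peletier and N. Po\v z\'ar, \emph{Discrete-to-continuum convergence of charged particles in 1D with annihilation}, Arch. Ration. Mech. Anal. \textbf{246} (2022).

\bibitem{MPS} P. van Meurs, M. A. Peletier and T. Slangen, \emph{Global existence and mean-field limit for a stochastic interacting particle system of signed Coulomb charges}, preprint (2024).

\end{thebibliography}

\end{document}
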